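\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ind}{\mathrel{\perp\kern-5.5pt\perp}}

\begin{document}
\title{Marginal Independence and Finite Sample Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ponce-Carri\'on and Sullivant matched marginal independence models on $n$ random variables with split closed order ideals of partial set partitions, by realizing each ideal as the exact set of statements satisfied by a distribution. We prove a sharp finite form of their theorem. Every ideal is realized by binary functions of $\frac12 n\log_2 n+6n$ fair coin tosses, with no conditional independence beyond what the ideal implies. The constant $\frac12$ is best possible, even with arbitrary state spaces and an arbitrary uniform sample space. For the simplicial complex models, the optimal size of the sample space drops from $n^{(1/2+o(1))n}$ to $5^{n/2}$, up to a factor $O(\sqrt n)$.
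\end{abstract}

\maketitle

\section{Introduction}

The marginal independence statements satisfied by $n$ random variables form a combinatorial structure, and the structures that occur have been described in several ways. Geiger, Paz and Pearl \cite{gpp} gave complete axioms for statements with two blocks, and Mat\'u\v{s} \cite{matus} gave a description by families of connected sets. Ponce-Carri\'on and Sullivant \cite{pcs} proved that marginal independence models are in bijection with the split closed order ideals of a poset $P\Pi_{n,2}$ of partial set partitions. Their class contains both the bidirected graph models of \cite{drton} and the simplicial complex models of \cite{boege,kirkup}.

The substantial half of this bijection is a realization result: each split closed order ideal is exactly the set of statements satisfied by some distribution. In \cite{pcs} that distribution is a generic binary one, and no bound on its denominators is given. The older method of \cite{gp} takes an independent product of counterexamples, one for each false statement. It uses exponentially many coin tosses, hence a sample space of doubly exponential size. The literature on small sample spaces \cite{abi,km} asks that prescribed constraints hold, but not that all other independence statements fail.

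Here we determine how large a uniform sample space must be to carry all of these structures. Section \ref{sec:setup} recalls the combinatorics and formulates our main result, which is the following.

\begin{thm*}
Every split closed order ideal $\cC\subseteq P\Pi_{n,2}$ is realized by binary random variables that are functions of at most $\frac12 n\log_2 n+6n$ fair coin tosses, and that satisfy only those conditional independence statements which $\cC$ implies. Conversely, some split closed order ideals cannot be realized, with any state spaces, on a uniform sample space with fewer than $n^{(1/2-o(1))n}$ points.
\end{thm*}

The upper bound is proved in Section \ref{sec:upper}, by prescribing cumulants with random signs. The proof does not use the theorem of \cite{pcs}, and recovers it.

The lower bound is proved in Section \ref{sec:lower}. A binary distribution has at most $2^n$ atoms, so superexponential growth cannot come from the size of the support. The obstruction is arithmetic. Independence statements can force many dependences to be weak, and can also force their product to be the mean of an integer valued random variable. To reach the constant $\frac12$, we construct very dense hypergraphs that decompose into nearly perfect induced matchings. The construction combines the graphs of Fischer et al.\ \cite{fischer} with a geometric argument of Alon, Moitra and Sudakov \cite{ams}.

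Section \ref{sec:graphsimp} treats the two classical families. Graphical models already require superexponential sample spaces. Simplicial complex models do not, and for them we find the exact rate of growth.

\begin{thm*}
Every simplicial complex model on $n$ random variables is realized on a uniform sample space with at most $4\sqrt n\,5^{n/2}$ points, and some require at least $5^{n/2}/(12\sqrt n)$ points.
\end{thm*}

\section{Split closed order ideals and their realizations}\label{sec:setup}

This section fixes the terminology, which mostly follows \cite{pcs}, and proves two known facts in the form we need. Throughout, $n\ge2$, the cardinality of $S$ is $\#S$, and $\log$ is the natural logarithm.

\begin{defn}
The set $P\Pi_{n,2}$ consists of the unordered lists $\pi=\pi_1|\cdots|\pi_k$ of $k\geq2$ disjoint nonempty subsets of $[n]$, called \emph{blocks}. Their union $|\pi|$ is the \emph{ground set}. We write $\tau\le\pi$ if $|\tau|\subseteq|\pi|$ and no block of $\pi$ meets two blocks of $\tau$. An order ideal $\cC$ is \emph{split closed} if, whenever $\pi\in\cC$, $\tau_1|\tau_2\in\cC$ and $\tau_1\cup\tau_2$ is a block of $\pi$, replacing that block by $\tau_1$ and $\tau_2$ gives a member of $\cC$.
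\end{defn}

For a random vector $X=(X_1,\dots,X_n)$, let $\cI(X)$ be the set of $\pi\in P\Pi_{n,2}$ such that $X_{\pi_1},\dots,X_{\pi_k}$ are mutually independent. This is a split closed order ideal, because independence survives deleting variables and merging blocks, and one factorization can be substituted into another.

\begin{defn}
We say that $X$ \emph{realizes} $\cC$ if $\cI(X)=\cC$. Let $N(\cC)$ be the least $N$ such that $\cC$ is realized by random variables, with any state spaces, on a sample space of $N$ equally likely points. Let $N(n)$ be the maximum of $N(\cC)$ over all split closed order ideals $\cC\subseteq P\Pi_{n,2}$.
\end{defn}

Equivalently, $N(\cC)$ is the smallest common denominator of a rational probability tensor realizing $\cC$.

\begin{ex}
The ideal $\cC=\{1|2,\ 1|3,\ 2|3\}$ is realized by two independent random signs and their product. No variable in a realization can be constant, and two independent nonconstant variables need four points. Hence $N(\cC)=4$.
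\end{ex}

We will describe ideals by hypergraphs. A \emph{hypergraph} is a family of subsets of $[n]$, called edges, each with at least two elements.

\begin{defn}
A set $S$ \emph{crosses} $\pi$ if $S\subseteq|\pi|$ and $S$ meets at least two blocks of $\pi$. For a hypergraph $\cH$, let $\cC(\cH)$ be the set of $\pi\in P\Pi_{n,2}$ crossed by no edge. For a split closed order ideal $\cC$, let $\Con(\cC)$ be the hypergraph of \emph{connected sets}: the sets with at least two elements that are not the ground set of any member of $\cC$.
\end{defn}

The next proposition is the description by connected sets; compare \cite{matus,pcs}.

\begin{prop}\label{prop:con}
For every hypergraph $\cH$, the set $\cC(\cH)$ is a split closed order ideal. If $\cC$ is any split closed order ideal, then
\begin{enumerate}
\item each ground set of a member of $\cC$ is the ground set of some $\gamma\in\cC$ whose blocks are singletons or connected sets;
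\item $\cC=\cC(\Con(\cC))$.
\end{enumerate}
\end{prop}

\begin{proof}
A set that crosses $\tau$ crosses every $\pi\ge\tau$. A set that crosses the splitting of $\pi$ by $\tau_1|\tau_2$ crosses $\pi$ or $\tau_1|\tau_2$. This proves the first assertion.

For (1), choose $\gamma\in\cC$ with the given ground set and as many blocks as possible. If a block were the ground set of a member of $\cC$, we could merge that member into two blocks and use it to split $\gamma$.

For (2), if $S$ crosses $\pi\in\cC$, then the restriction of $\pi$ to $S$ lies in $\cC$, so $S$ is not connected. Conversely, suppose that no connected set crosses $\pi$. Then $|\pi|$ is not connected, and (1) gives $\gamma\in\cC$ with $|\gamma|=|\pi|$ none of whose blocks crosses $\pi$. Thus $\pi\le\gamma$ and $\pi\in\cC$.
\end{proof}

We take binary variables to have values $\pm1$ and write $x^S=\prod_{i\in S}x_i$. A distribution on $\{\pm1\}^n$ is determined by its moments $\mu_D=\E X^D$, through $\Pp(X=x)=2^{-n}\sum_D\mu_Dx^D$. Its \emph{cumulants} $\kappa_S$ are defined recursively by
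\begin{equation}\label{eq:cum}
\mu_D=\sum_{S_1|\cdots|S_r}\kappa_{S_1}\cdots\kappa_{S_r},
\end{equation}
where the sum is over all set partitions of the nonempty set $D$. The following criterion is classical \cite{speed,sz}.

\begin{lemma}\label{lem:cum}
If $X$ is binary and $\cH=\{S:\#S\ge2,\ \kappa_S\neq0\}$, then $\cI(X)=\cC(\cH)$.
\end{lemma}

\begin{proof}
In the ring $\rr[z_1,\dots,z_n]/\langle z_1^2,\dots,z_n^2\rangle$, equation \eqref{eq:cum} says that
\[
F_V:=\sum_{D\subseteq V}\mu_Dz^D=\exp\Big(\sum_{\emptyset\ne S\subseteq V}\kappa_Sz^S\Big)
\]
for all $V\subseteq[n]$. The statement $\pi$ holds if and only if $F_{|\pi|}=\prod_iF_{\pi_i}$. After taking logarithms, this says that $\kappa_S=0$ for every $S$ crossing $\pi$.
\end{proof}

We can now state the main theorem precisely. Its two parts are proved in the next two sections.

\begin{thm}\label{thm:main}
We have $N(n)=n^{(1/2+o(1))n}$. More precisely:
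\begin{enumerate}
\item Every split closed order ideal $\cC\subseteq P\Pi_{n,2}$ is realized by unbiased binary variables, with a positive joint distribution, that are functions of at most $\frac12n\log_2n+6n$ fair coin tosses. For disjoint $A,B,K\subseteq[n]$, these variables satisfy $X_A\ind X_B\mid X_K$ only if every distribution satisfying $\cC$ does.
\item There are split closed order ideals $\cC_n\subseteq P\Pi_{n,2}$ with $\log N(\cC_n)\ge(\frac12-o(1))\,n\log n$.
\end{enumerate}
\end{thm}

\begin{rmk}
By (1), distinct split closed order ideals define distinct models, which gives the bijection of \cite{pcs}. The cost in (2) comes from violating all false statements at once. A single $\pi\notin\cC$ is violated by the distribution $2^{-n}(1+x^S)$, where $S$ is a connected set crossing $\pi$. This distribution satisfies $\cC$ and needs only $n-1$ tosses.
\end{rmk}

\section{Binary realizations on small sample spaces}\label{sec:upper}

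Fix a split closed order ideal $\cC$. We will give each connected set $S$ a cumulant $\pm\eps^{\#S}$. The denominators are then of order $\eps^{-n}$, up to an exponential factor, so we want $\eps$ to be as large as positivity allows. Random signs let us take $\eps$ of order $n^{-1/2}$.

\begin{defn}
Given $\eps>0$ and signs $\sigma_S\in\{\pm1\}$ for $S\in\Con(\cC)$, put
\[
Z_V(x)=\sum_{F}\ \prod_{S\in F}\sigma_S\,\eps^{\#S}x^S\qquad(V\subseteq[n],\ x\in\{\pm1\}^n).
\]
The sum is over all families $F$ of pairwise disjoint connected subsets of $V$, including the empty family.
\end{defn}

\begin{ex}
If $n=4$ and $\cC$ is generated by $12|34$, the connected sets are $12$ and $34$, and $Z_{[4]}=(1+\sigma_{12}\eps^2x_1x_2)(1+\sigma_{34}\eps^2x_3x_4)$.
\end{ex}

The function $Z_V$ is the partition function of a polymer model. We use the usual induction on ratios of partition functions (see \cite{ss}), with Hoeffding's inequality in place of the triangle inequality.

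\begin{lemma}\label{lem:pos}
If $\eps\le1/(4\sqrt n)$, the signs can be chosen so that $Z_{[n]}(x)>0$ for all $x$.
\end{lemma}

\begin{proof}
Choose the signs independently and uniformly. Call $V$ \emph{regular} if $Z_{V'}(x)\ge\frac12Z_{V'\setminus v}(x)$ for all $v\in V'\subseteq V$ and all $x$. Since $Z_\emptyset=1$, a regular set satisfies
\begin{equation}\label{eq:ratio}
0<Z_{V\setminus D}(x)\le2^{\#D}Z_V(x)\qquad\text{for all }D\subseteq V.
\end{equation}
It suffices to show that $[n]$ is regular with positive probability. If it is not regular, a minimal irregular subset gives a triple $(V,v,x)$ with $v\in V$ such that
\begin{equation}\label{eq:bad}
V\setminus v\text{ is regular}\quad\text{and}\quad Z_V(x)<\tfrac12Z_{V\setminus v}(x).
\end{equation}

Fix a triple and condition on the signs of the sets not containing $v$. These determine whether $V\setminus v$ is regular. Suppose that it is. Sorting the families $F$ by the member containing $v$, if there is one, gives
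\[
\frac{Z_V(x)}{Z_{V\setminus v}(x)}=1+\sum_{\substack{S\in\Con(\cC)\\ v\in S\subseteq V}}\sigma_Sa_S,
\qquad a_S=\eps^{\#S}x^S\,\frac{Z_{V\setminus S}(x)}{Z_{V\setminus v}(x)}.
\]
The numbers $a_S$ are fixed by the conditioning, while the signs in this sum remain independent and uniform. By \eqref{eq:ratio} for $V\setminus v$, we have $|a_S|\le\eps^{\#S}2^{\#S-1}$. As $\#S\ge2$,
\[
\sum_Sa_S^2\le\eps^2\big((1+4\eps^2)^{n-1}-1\big)\le\frac{e^{1/4}-1}{16n}<\frac1{48n}.
\]
By Hoeffding's inequality, $\sum\sigma_Sa_S<-\frac12$ with probability at most $e^{-6n}$. So \eqref{eq:bad} has probability at most $e^{-6n}$. There are at most $n4^n$ triples, and $n4^ne^{-6n}<1$.
\end{proof}

Next we exclude accidental conditional independences. We cannot appeal to genericity, but a suitable numerator for $\eps$ does the same job.

\begin{lemma}\label{lem:ci}
Let $\eps=3/q$ with $q$ a power of $2$, and let $A,B,K$ be disjoint. If some connected subset of $A\cup B\cup K$ meets both $A$ and $B$, then for every choice of signs the function
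\[
G=Z_{A\cup B\cup K}Z_K-Z_{A\cup K}Z_{B\cup K}
\]
is not identically zero on $\{\pm1\}^n$.
\end{lemma}

\begin{proof}
Let $D$ be an inclusion-minimal connected subset of $A\cup B\cup K$ meeting $A$ and $B$. Treat $\eps$ as an indeterminate and reduce $G$ using $x_i^2=1$. Let $p\in\zz[\eps]$ be the coefficient of $x^D$.

A term of either product comes from a pair of families. If it contributes to $p$, the sets in the two families cover $D$. Its degree in $\eps$ is therefore at least $\#D$, with equality exactly when these sets, listed with multiplicity, partition $D$.

Consider a partition of $D$ into connected sets, $c$ of which lie in $K$. It arises in $2^c$ ways in the first product. It also arises in $2^c$ ways in the second, unless some part meets both $A$ and $B$, in which case it does not arise there. By minimality, the only partition of the latter kind is $\{D\}$. Hence
\[
p(\eps)=\eps^{\#D}\big(\sigma_D+\eps\,h(\eps)\big),\qquad h\in\zz[\eps].
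\]
By the rational root theorem, a nonzero rational root of $p$ has numerator $\pm1$ in lowest terms. So $p(3/q)\ne0$. Since the functions $x^S$ are linearly independent, $G\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (1)]
Let $q$ be the power of $2$ with $12\sqrt n\le q<24\sqrt n$, and put $\eps=3/q$. Choose signs by Lemma \ref{lem:pos} and set
\[
\Pp(X=x)=2^{-n}Z_{[n]}(x).
\]
Summing over the coordinates outside $V$ kills every term whose family is not contained in $V$, and leaves $2^{-\#V}Z_V$. Taking $\#V\le1$ shows that this is a positive probability distribution with unbiased coordinates.

Each term of $Z_{[n]}(x)$ is $\pm\eps^j$ with $j\le n$, so all probabilities are multiples of $(2q)^{-n}$. Thus $X$ can be written as a function of $n\log_2(2q)\le\frac12n\log_2n+6n$ fair coin tosses.

The moment $\mu_D$ is the coefficient of $x^D$ in $Z_{[n]}$. Comparison with \eqref{eq:cum} shows that $\kappa_S=\sigma_S\eps^{\#S}$ for $S\in\Con(\cC)$ and $\kappa_S=0$ otherwise. By Lemma \ref{lem:cum} and Proposition \ref{prop:con}, $\cI(X)=\cC$.

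Finally, suppose that $X_A\ind X_B\mid X_K$, with $A$ and $B$ nonempty. This says that $G=0$, so by Lemma \ref{lem:ci} no connected subset of $A\cup B\cup K$ meets both $A$ and $B$. By Proposition \ref{prop:con} (1), some $\gamma\in\cC$ has ground set $A\cup B\cup K$ and no block meeting both. Merging blocks gives $(A\cup K_1)|(B\cup K_2)\in\cC$ with $K=K_1\sqcup K_2$. In every distribution, this statement implies $X_A\ind X_B\mid X_K$.
\end{proof}

\section{Lower bounds from induced matchings}\label{sec:lower}

In this section the state spaces are arbitrary. We first show that many large induced matchings in $\cH$ force $N(\cC(\cH))$ to be large, and then construct suitable hypergraphs.

For a variable $X_v$ on a uniform sample space, let $q_v$ be the least common denominator of the probabilities $\Pp(X_v=x)$. We will use repeatedly that, on $N$ equally likely points, the mean of an integer valued variable lies in $\frac1N\zz$.

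\begin{lemma}\label{lem:den}
If the variables $X_v$, $v\in U$, are mutually independent on a uniform sample space with $N$ points, then $\prod_{v\in U}q_v$ divides $N$.
\end{lemma}

\begin{proof}
The integers $q_v\Pp(X_v=x)$ sum to $q_v$, so by minimality of $q_v$ their greatest common divisor is $1$. Hence some integer valued function of $X_v$ has mean $1/q_v$. The product of these functions has mean $1/\prod q_v$.
\end{proof}

\begin{defn}
An \emph{induced matching} of $\cH$ is a set $M$ of pairwise disjoint edges whose union contains no edge outside $M$. Two matchings are \emph{edge-disjoint} if no edge belongs to both.
\end{defn}

\begin{prop}\label{prop:arith}
Let $j,k\ge1$ and $U\subseteq[n]$. Suppose that every edge of $\cH$ has exactly $k$ vertices in $U$ and $j$ vertices outside $U$, and that $\cH$ contains $T$ pairwise edge-disjoint induced matchings with $L$ edges each. Then
\[
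N(\cC(\cH))^{1+1/k}\ \ge\ \Big(\frac{TL}{n^j}\Big)^{L/2}.
\]
\end{prop}

\begin{proof}
Let $X$ realize $\cC(\cH)$ on $N$ equally likely points. The variables indexed by a set are mutually independent if and only if that set contains no edge. So they are mutually independent for $U$ and for each proper subset of an edge, but not for an edge.

For each edge $e$ we can therefore choose values $x_{e,v}$, $v\in e$, such that the indicators $I_{e,v}$ of the events $X_v=x_{e,v}$ satisfy
\[
\theta_e:=\E\prod_{v\in e}I_{e,v}-\prod_{v\in e}\E I_{e,v}\ne0.
\]
Expanding the product and using independence on proper subsets of $e$ gives, for every nonempty $F\subseteq e$,
\begin{equation}\label{eq:theta}
\theta_e=\E\Big[\prod_{v\in F}(I_{e,v}-\E I_{e,v})\prod_{v\in e\setminus F}I_{e,v}\Big].
\end{equation}

First we show that the $\theta_e$ are small on average. Put $\psi_e=\prod_{v\in e\cap U}(I_{e,v}-\E I_{e,v})$, so that $\E\psi_e^2\le1$. If $e\cap U\neq e'\cap U$, then $\E\psi_e\psi_{e'}=0$, because a vertex in just one of these sets contributes an independent factor of mean zero. Fix a $j$-set $f$ outside $U$ and a value $y$ of $X_f$. Consider the edges with $e\setminus U=f$ and $(x_{e,v})_{v\in f}=y$. Their functions $\psi_e$ are pairwise orthogonal, and $\theta_e=\E[\psi_e1_{X_f=y}]$ by \eqref{eq:theta}. By Bessel's inequality, the sum of $\theta_e^2$ over these edges is at most $\Pp(X_f=y)$. Summing over $y$ and $f$ gives $\sum_{e\in\cH}\theta_e^2\le n^j$. One of the $T$ matchings, say $M$, thus has $\sum_{e\in M}\theta_e^2\le n^j/T$. By the inequality of arithmetic and geometric means,
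\begin{equation}\label{eq:small}
\prod_{e\in M}|\theta_e|\le\Big(\frac{n^j}{TL}\Big)^{L/2}.
\end{equation}

Now we bound this product from below. For $e\in M$, choose $u(e)\in e\cap U$ with $q_{u(e)}$ least. The sets $e\cap U$ are disjoint and have $k$ elements, so Lemma \ref{lem:den} gives $\prod_{e\in M}q_{u(e)}\le N^{1/k}$. The variable
\[
Y_e=q_{u(e)}\big(I_{e,u(e)}-\E I_{e,u(e)}\big)\prod_{v\in e\setminus u(e)}I_{e,v}
\]
is an integer valued function of $X_e$, with mean $q_{u(e)}\theta_e$ by \eqref{eq:theta}. Since $M$ is induced, no edge crosses the partition whose blocks are the edges of $M$. Hence the $Y_e$ are mutually independent, and
\[
\prod_{e\in M}q_{u(e)}\theta_e=\E\prod_{e\in M}Y_e
\]
is a nonzero multiple of $1/N$. So $\prod_{e\in M}|\theta_e|\ge N^{-1-1/k}$. Together with \eqref{eq:small}, this proves the claim.
\end{proof}

Graphs that decompose into large induced matchings go back to Ruzsa and Szemer\'edi \cite{rs}. The next lemma is a version of the construction of Fischer et al.\ \cite{fischer}. We include a short proof with a weaker constant.

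\begin{lemma}\label{lem:rs}
For each integer $t\ge3$ there is a bipartite graph on $16\ell$ vertices that is the union of $t$ pairwise edge-disjoint induced matchings with $\ell$ edges each, where $\log\ell=O(\log t\,\log\log t)$.
\end{lemma}

\begin{proof}
Let $s=8\lceil\log t\rceil$. By Hoeffding's inequality, a Hamming ball of radius $s/4$ in $\{0,1\}^s$ has at most $2^se^{-s/8}$ points. So we can greedily choose $t$ words at mutual distance at least $s/4$.

Let $Y=(\zz/2s\zz)^s$ and $I=\{0,\dots,s/4-1\}\subseteq\zz/2s\zz$. For a chosen word $g$, the map $\lambda_g(y)=\sum_i(1-2g_i)y_i$ is a surjective homomorphism $Y\to\zz/2s\zz$. For any word $h$, the value $\lambda_g(h-g)$ is the Hamming distance from $g$ to $h$. On the vertex set $\{0,1\}\times Y$, define
\[
M_g=\big\{\{(0,y),(1,y+g)\}:\lambda_g(y)\in I\big\}.
\]
This is a matching with $\ell=(2s)^s/8$ edges.

Suppose that both ends of $\{(0,y),(1,y+h)\}\in M_h$ are covered by $M_g$. Then $\lambda_g(y)$ and $\lambda_g(y+h-g)$ lie in $I$. The distance from $g$ to $h$ is thus congruent modulo $2s$ to an integer of absolute value less than $s/4$. As it lies between $0$ and $s$, it is less than $s/4$, and $h=g$. So the matchings are induced and edge-disjoint.
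\end{proof}

To match the upper bound we need much more. The matchings must cover almost all vertices, and their number must be $n^{(1-o(1))k}$. Most vertices of an edge will come from the spherical shells of \cite{ams}, whose construction builds on \cite{foxloh}. The shell argument requires an equation over the integers, while nearly perfect matchings come from arithmetic modulo $m$. We reconcile the two by adding to each edge two vertices from Lemma \ref{lem:rs}, which record the carries.

\begin{prop}\label{prop:hyper}
For large $n$ there are an integer $k=k(n)\to\infty$, a set $U\subseteq[n]$ and a hypergraph $\cH$ on $[n]$ such that
\begin{enumerate}
\item every edge has $k$ vertices in $U$ and two outside $U$;
\item $\cH$ is the union of $n^{(1-o(1))k}$ pairwise edge-disjoint induced matchings, each with at least $(1-o(1))n/k$ edges.
\end{enumerate}
\end{prop}

\begin{proof}
Let $m$ be a large integer, and put
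\[
d=m^5,\qquad k=\lfloor\log m\rfloor,\qquad b=\lfloor m/\log^3m\rfloor,\qquad Q=\{0,\dots,m-1\}^d.
\]
Norms are Euclidean, and asymptotic notation refers to $m\to\infty$.

\emph{Step 1: a code.} The words in $\{0,\dots,b-1\}^d$ fall into at most $(d+1)^b$ classes under permutation of coordinates. Take the largest class. An integer vector with $\|w\|^2\le d$ has $\sum|w_i|\le d$, so there are at most $2^d\binom{2d}{d}\le8^d$ such vectors. A greedy choice gives a subset $\Gamma$ of the class with
\[
\|g-h\|^2>d\quad\text{for distinct }g,h\in\Gamma,\qquad
\#\Gamma\ge\frac{b^d}{(d+1)^b8^d}=m^{(1-o(1))d}.
\]

\emph{Step 2: shells.} For $u$ uniform in $Q$, the mean $\rho=\E\|g-u\|^2$ is the same for all $g\in\Gamma$. Put
\[
R(g)=\big\{u\in Q:\ \rho-d/2\le\|g-u\|^2\le\rho+d/2\big\}.
\]
The variable $\|g-u\|^2$ is a sum of $d$ independent terms in $[0,m^2]$, so its variance is at most $dm^4/4$. By Chebyshev's inequality, $R(g)$ misses at most a fraction $m^4/d=1/m$ of $Q$.

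\emph{Step 3: carries.} For $z\in Q$ and $g\in\Gamma$, let $z\ominus g\in Q$ be the coordinatewise difference modulo $m$. Over the integers,
\begin{equation}\label{eq:carry}
g+(z\ominus g)=z+m\,c(g,z),
\end{equation}
where $c(g,z)\in\{0,1\}^d$ is supported on $J(z)=\{i:z_i<b\}$.

Call $z$ \emph{good} for $\bg=(g_1,\dots,g_k)\in\Gamma^k$ if $\#J(z)\le d/\log^2m$ and $z\ominus g_r\in R(g_r)$ for all $r\in[k]$. The average of $\#J(z)$ is at most $d/\log^3m$. By Markov's inequality and Step 2, for each $\bg$ the fraction of $z$ that are not good is at most $1/\log m+k/m=o(1)$.

Fix $z$ with $\#J(z)\le d/\log^2m$. As $\bg$ varies, the tuple $(c(g_1,z),\dots,c(g_k,z))$ takes at most $t=2^{\lfloor d/\log m\rfloor}$ values. Give these values distinct labels in $[t]$, and let $\alpha(\bg,z)$ be the label of the tuple belonging to $\bg$.

\emph{Step 4: the hypergraph.} Take the graph of Lemma \ref{lem:rs} for this $t$. Let $W$ be its vertex set, and let $f_{\alpha,1},\dots,f_{\alpha,\ell}$ be the edges of its matching number $\alpha$. Since $\log\log t=O(\log m)$, we have $\log\ell=O(d)$.

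Our vertex set is the disjoint union of $Q\times W$ and $U=[k]\times Q\times[\ell]$. Its size is
\[
\nu_m=(k+16)\,\ell\, m^d=m^{(1+o(1))d}.
\]
For $\bg\in\Gamma^k$, $z$ good for $\bg$, and $i\in[\ell]$, form the edge
\[
e(\bg,z,i)=\big(\{z\}\times f_{\alpha(\bg,z),i}\big)\ \cup\ \big\{(r,\,z\ominus g_r,\,i):r\in[k]\big\}.
\]
Let $M_{\bg}$ be the set of these edges for a fixed $\bg$. Given $\bg$, any vertex of $e(\bg,z,i)$ determines $z$ and $i$. So $M_{\bg}$ is a matching, with $(1-o(1))\ell m^d=(1-o(1))\nu_m/k$ edges.

\emph{Step 5: the matchings are induced and edge-disjoint.} Suppose that all vertices of $e(\bh,z,i)$ are covered by $M_{\bg}$. We must show that $\bh=\bg$.

The two vertices in $\{z\}\times W$ are covered. Hence $z$ is good for $\bg$, and both ends of $f_{\alpha(\bh,z),i}$ are covered by matching number $\alpha(\bg,z)$. By Lemma \ref{lem:rs}, $\alpha(\bh,z)=\alpha(\bg,z)$, so $\bg$ and $\bh$ have the same carries at $z$.

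Fix $r$ and put $u=z\ominus g_r$ and $u'=z\ominus h_r$. By \eqref{eq:carry}, $g_r+u=h_r+u'$ over the integers. Since $z$ is good for $\bg$ and $\bh$, we have $u\in R(g_r)$ and $u'\in R(h_r)$. The vertex $(r,u',i)$ is covered by $M_{\bg}$, so $u'=z'\ominus g_r$ for some $z'$ that is good for $\bg$. Therefore also $u'\in R(g_r)$.

Put $a=g_r-u'$ and $w=g_r-h_r=u'-u$. The three vectors $a$, $a+w=g_r-u$ and $a-w=h_r-u'$ all have squared norm within $d/2$ of $\rho$. Hence
\[
2\|w\|^2=\|a+w\|^2+\|a-w\|^2-2\|a\|^2\le2d.
\]
By Step 1, $g_r=h_r$. This holds for every $r$, so $\bg=\bh$.

\emph{Step 6: all large $n$.} Choose the largest $m$ with $\nu_m\le n/\log n$. Since $\log\nu_m=(1+o(1))m^5\log m$, we have $\log\nu_{m+1}/\log\nu_m\to1$. Thus $\log n=(1+o(1))d\log m$. Take $\lfloor n/\nu_m\rfloor$ disjoint copies of the hypergraph, leave the remaining $o(n)$ vertices isolated, and replace $U$ by the union of its copies. For each $\bg$, the copies of $M_{\bg}$ together form an induced matching with $(1-o(1))n/k$ edges. The number of these matchings is $(\#\Gamma)^k=n^{(1-o(1))k}$.
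\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (2)]
Let $\cH$ be as in Proposition \ref{prop:hyper} and put $\cC_n=\cC(\cH)$. This is a split closed order ideal by Proposition \ref{prop:con}. A subset of an induced matching is induced, so Proposition \ref{prop:arith} applies with $j=2$, $T=n^{(1-o(1))k}$ and $L=(1-o(1))n/k$. Since $k\to\infty$,
\[
\log N(\cC_n)\ge\frac{k}{k+1}\cdot\frac L2\,(\log T-2\log n)=\Big(\frac12-o(1)\Big)n\log n.\qedhere
\]
\end{proof}

\section{Sample spaces for graphical and simplicial models}\label{sec:graphsimp}

The two families that motivated \cite{pcs} behave quite differently with respect to $N(\cC)$.

\subsection{Bidirected graphs}
The model of a bidirected graph $G$ \cite{drton} asserts $\pi$ whenever no edge of $G$ joins two blocks of $\pi$. Its ideal is therefore $\cC(E)$, where $E$ is the edge set of $G$.

\begin{prop}
There is a constant $c>0$ such that, for all large $n$, some graph on $[n]$ has $N(\cC(E))\ge n^{cn/\log\log n}$.
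\end{prop}

\begin{proof}
Apply Lemma \ref{lem:rs} with $t=\lfloor n^{c'/\log\log n}\rfloor$, where $c'>0$ is a constant small enough that $16\ell\le n$. Take as many disjoint copies of the graph as fit in $[n]$. The result has $t$ edge-disjoint induced matchings with $L\ge n/32$ edges each. Proposition \ref{prop:arith}, with $j=k=1$ and $U$ one side of the bipartition, gives $N(\cC(E))^2\ge(t/32)^{n/64}$.
\end{proof}

Within this subclass, a factor of order $\log\log n$ in the exponent remains between this bound and Theorem \ref{thm:main} (1).

\subsection{Simplicial complexes}
Let $\Sigma$ be a simplicial complex with vertex set $[n]$. Its model \cite{boege,kirkup} asserts that the variables in each face are mutually independent. Its ideal is
\[
\cC_\Sigma=\{\pi\in P\Pi_{n,2}:|\pi|\in\Sigma\}=\cC(\cH),
\]
where $\cH$ is the hypergraph of nonfaces. Every superset of a nonface is a nonface, and this gives us the freedom to round the moments one at a time. The procedure is a randomized nearest plane algorithm, as in \cite{babai,klein}.

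\begin{thm}\label{thm:simp}
For every $n\ge2$,
\[
\frac{5^{n/2}}{12\sqrt n}\ \le\ \max_\Sigma N(\cC_\Sigma)\ \le\ 4\sqrt n\;5^{n/2}.
\]
\end{thm}

\begin{proof}
We begin with the upper bound. Let $q=\lceil\sqrt{8n}\,(5/4)^{n/2}\rceil$ and $\eta_S=2^{\#S-n}$. The function
\[
\beta_S(x)=x^S\prod_{i\notin S}\frac{1+x_i}2=\eta_S\sum_{D\supseteq S}x^D
\]
is integer valued on $\{\pm1\}^n$. For integers $a_S$, so is
\[
f=q+\sum_{S\in\cH}a_S\beta_S=q+\sum_{D\in\cH}c_Dx^D,
\qquad\text{where } c_D=\sum_{S\in\cH,\ S\subseteq D}\eta_Sa_S.
\]
The signed measure $f/(2^nq)$ has total mass $1$. Its moments are $c_D/q$ on nonfaces and $0$ on nonempty faces. Its cumulants, defined by \eqref{eq:cum}, therefore vanish on faces.

Choose the integers $a_D$ one at a time, in order of nondecreasing $\#D$. When $D$ is reached, the possible values of $c_D$ form a coset of $\eta_D\zz$. By \eqref{eq:cum}, at most one of them makes $\kappa_D=0$. So there is a value in $(0,2\eta_D]$ and a value in $[-2\eta_D,0)$, both giving $\kappa_D\ne0$. Choose between these two at random, so that $c_D$ has conditional mean zero.

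For fixed $x$, the terms $c_Dx^D$ are martingale differences bounded by $2\eta_D$, and $\sum_D\eta_D^2\le(5/4)^n$. By Azuma's inequality, the probability that $f(x)\le0$ is at most
\[
\exp\Big(-\frac{q^2}{8(5/4)^n}\Big)\le e^{-n}.
\]
Since $2^ne^{-n}<1$, some outcome has $f>0$ everywhere. By Lemma \ref{lem:cum}, the distribution $f/(2^nq)$ then realizes $\cC_\Sigma$. Its denominator is $2^nq\le4\sqrt n\,5^{n/2}$.

For the lower bound, let $k=\lfloor4n/5\rfloor$, so that $n/2\le k\le n-1$. Let $\Sigma$ consist of all subsets of $[n-1]$ and all sets with at most $k$ elements. Suppose that $X$ realizes $\cC_\Sigma$ on $N$ equally likely points. For a $k$-set $B\subseteq[n-1]$ and a value $y$ of $X_n$, consider the $k$-way array
\[
\Delta_{B,y}(x)=\Pp(X_n=y,\,X_B=x)-\Pp(X_n=y)\,\Pp(X_B=x).
\]
The set $B\cup\{n\}$ is a minimal nonface. Hence the sum of this array along any one coordinate vanishes, and for each $B$ the array is nonzero for some $y$. A nonzero $k$-way array with vanishing line sums has at least $2^k$ nonzero entries. This follows by induction, since at least two of its parallel slices are nonzero.

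By Lemma \ref{lem:den}, some $u\in B$ has $q_u\le N^{1/k}$. The subtracted term in $\Delta_{B,y}(x)$ equals
\[
\Pp(X_u=x_u)\,\Pp(X_n=y,\,X_{B\setminus u}=x_{B\setminus u}),
\]
so every entry of the array is a multiple of $1/(Nq_u)$. Put $\phi_{B,y}=\Pp(X_n=y\mid X_B)-\Pp(X_n=y)$. For each $B$ and a suitable $y$, we obtain
\[
(\E\phi_{B,y}^2)^{1/2}\ge\E|\phi_{B,y}|=\sum_x|\Delta_{B,y}(x)|\ge2^kN^{-1-1/k}.
\]

The variables $X_1,\dots,X_{n-1}$ are mutually independent, and $\phi_{B,y}$ has mean zero in each variable of $B$ separately. So for fixed $y$ the functions $\phi_{B,y}$ are pairwise orthogonal. Since $\E[1_{X_n=y}\phi_{B,y}]=\E\phi_{B,y}^2$, Bessel's inequality gives $\sum_B\E\phi_{B,y}^2\le\Pp(X_n=y)$. Summing over $y$, we conclude that
\[
N^{2+2/k}\ge\binom{n-1}{k}4^k\ge\frac{5^{n-1}}n.
\]
The last inequality holds because $k$ indexes the largest term in the binomial expansion of $(1+4)^{n-1}$. If $N\ge5^{n/2}$ we are done. Otherwise $N^{1/k}\le5$, so $N^2\ge5^{n-3}/n$, which gives the stated bound.
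\end{proof}

In the worst case, then, a simplicial complex model needs a sample space of about $\frac12n\log_25$ bits, while a general marginal independence model needs about $\frac12n\log_2n$.

\end{document}
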